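# Local Restarts and the Price of Tuning-Free Stepsizes in Distributed Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed primal-dual method TriPD-Dist converges for all locally admissible stepsizes. Its $O(1/k)$ error bound, however, is best when each edge stepsize matches the ratio of the unknown dual and primal solutions on that edge. This paper determines how far that ratio can be learned, for convex problems with linear edge constraints, synchronous rounds, and bounds on the primal-dual gap that are sums over the edges. We introduce a variant in which each edge restarts by itself and moves along a prescribed sequence of primal and dual scales. We then prove two inequalities that restrict the bound of every distributed algorithm, even with unlimited messages and computation. Local restarts attain any bound satisfying them, up to an additive constant and a doubly logarithmic factor. If the primal and dual sizes are known within factors $\rho$ and $\omega$, the optimal loss against ideal tuning has the exact order $\min\{\rho,\omega\}(1+|\log(\rho/\omega)|)$. The bound for constant stepsizes loses $\sqrt{\rho\omega}$. As an application we obtain $O(1/k)$ feasibility bounds in every $\ell_p$ norm, $1<p<\infty$, with constants independent of the network.

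## I. Introduction

Agents on an undirected graph $(\mathcal V,\mathcal E)$ wish to solve

$$
\begin{aligned}
&\text{minimize}&&F(x):=\sum_{i\in\mathcal V}\big(f_i(x_i)+g_i(x_i)\big)\\
&\text{subject to}&&r_e(x):=A_{ij}x_i+A_{ji}x_j-b_e=0,\qquad e=\{i,j\}\in\mathcal E .
\end{aligned}\tag{1}
$$

Each $f_i$ is convex with a $\beta_i$-Lipschitz gradient. Each $g_i$ is convex and is accessed through its proximal mapping. The constraints are scaled so that $\|A_{ij}\|\le\frac12$.

Latafat, Freris and Patrinos [1] solve (1) by TriPD-Dist, whose stepsize condition each agent can check locally. The condition leaves one parameter $\kappa_e$ free on every edge, and they list its selection among their open directions.

To see what is at stake, let $\mathcal L(x,w)=F(x)+\sum_e\langle w_e,r_e(x)\rangle$ and $|x|_e=\max\{\|x_i\|,\|x_j\|\}$. After $k$ rounds from the origin, the averaged iterates satisfy the standard estimate [2]

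$$
\mathcal L(\bar x,w)-\mathcal L(x,\bar w)\le\frac1k\Big[\sum_i\frac{\beta_i}2\|x_i\|^2+\sum_e\Gamma_e\big(|x|_e,\|w_e\|\big)\Big]\tag{2}
$$

for all $x\in\operatorname{dom}F$ and all $w$. We call $\Gamma_e$ the *profile* of the edge. For a constant stepsize it is

$$
\Gamma_e(R,W)=\kappa_eR^2+\frac{W^2}{2\kappa_e}.\tag{3}
$$

If the sizes $R$ and $W$ of the solution on the edge were known, tuning would reduce (3) to $\sqrt2RW$. These sizes depend on the whole network and can differ greatly between edges. We ask which profiles are possible without knowing them. The answer has three parts.

### A. A Primal-Dual Algorithm with Local Restarts

We replace the number $\kappa_e$ by a *ladder*, a nondecreasing sequence of pairs of primal and dual scales. An edge uses the ratio of its current pair as its stepsize. When its variables outgrow these scales, it erases its own state and moves up, while the other edges continue.

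This is possible because TriPD is Fejér monotone in a block-diagonal metric. In [1] that property permits random activation. Here it permits one edge to reset its part of the Lyapunov function. Theorem 1 gives the profile of every ladder, with no boundedness assumption on the domains or the multipliers.

### B. Limits of Distributed Algorithms

Theorem 3 shows that if any distributed algorithm achieves (2) on all networks with a common profile $\Gamma$, then for all integers $J\ge1$ and all $R,W>0$,

$$
4^{J+3}\,\Gamma(R,0)+\Gamma(0,W)\ge\tfrac16JRW,\qquad
\Gamma(R,0)+4^{J+3}\,\Gamma(0,W)\ge\tfrac16JRW.\tag{4}
$$

For $J=1$ these are forms of Young's inequality. They already exclude the ideal profile $RW$, and also $(1+R)(1+W)$ multiplied by any logarithmic factors.

Theorem 4 is the converse. Every profile satisfying (4) is matched by a ladder, up to an additive constant and a $\log\log$ factor. In this sense local restarts can reproduce the guarantee of any distributed method.

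### C. The Price of Adaptivity

Suppose that $R$ is known within a factor $\rho$ and $W$ within a factor $\omega$. Theorem 5 determines the best worst-case value of $\Gamma(R,W)/(RW)$ up to absolute constants.

| Uncertainty | Profile (3), best $\kappa_e$ | Best of all algorithms, attained by local restarts |
|---|---|---|
| $\rho=1$ | $\sqrt\omega$ | $1+\log\omega$ |
| $\rho\le\omega$ | $\sqrt{\rho\omega}$ | $\rho\,(1+\log(\omega/\rho))$ |
| $\rho=\omega$ | $\rho$ | $\rho$ |

The case $\omega\le\rho$ is symmetric. One unknown scale can therefore be learned at logarithmic cost, on all edges at once. When both scales are equally uncertain, no adaptive rule improves the order given by a constant stepsize.

### Notation and Preliminaries

All spaces are finite-dimensional and Euclidean. We write $[t]_+=\max\{t,0\}$ and

$$
\operatorname{prox}_{g/\mu}(z)=\arg\min_x\{g(x)+\tfrac\mu2\|x-z\|^2\}.
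$$

A profile is a function $[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument. The symbol $\asymp$ denotes equality up to absolute constant factors. We have not optimized any constant.

Estimate (2) contains the usual primal guarantees. If $x$ is feasible, then aligning $w_e$ with $r_e(\bar x)$ turns its left side into

$$
F(\bar x)-F(x)+\sum_e\|w_e\|\,\|r_e(\bar x)\|.
$$

For a saddle point $(x^\star,w^\star)$, the choice $x=x^\star$, $\|w_e\|=2\|w_e^\star\|$ bounds both $|F(\bar x)-F(x^\star)|$ and $\sum_e\|w_e^\star\|\|r_e(\bar x)\|$.

## II. A Primal-Dual Algorithm with Local Restarts

**Assumption 1.**

1. The graph is finite and has no isolated vertex.
2. Each $g_i$ is proper, closed and convex. Each $f_i$ is convex with a $\beta_i$-Lipschitz gradient, where $\beta_i\ge0$.
3. $\|A_{ij}\|\le\frac12$ for all neighbors $i,j$.

The last condition is met by rescaling each constraint locally. The additional terms $h_i(L_ix_i)$ of [1] are covered by giving $h_i$ to a pendant agent simulated by agent $i$.

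**Definition 1 (Ladder).** A ladder is a sequence $(D_\ell,Y_\ell)_{\ell\ge0}$ of pairs of positive numbers such that

$$
D_\ell\le D_{\ell+1}\le2D_\ell,\qquad Y_\ell\le Y_{\ell+1}\le2Y_\ell,\qquad D_\ell,Y_\ell\to\infty .
$$

Its stepsizes are $\kappa_\ell=Y_\ell/D_\ell$, and its profile is

$$
\Gamma^{\rm lad}(R,W)=2Y_0R+D_0W+\sum_{\ell\ge0}\big[36(Y_\ell R+D_\ell W)-\tfrac12D_\ell Y_\ell\big]_+ .\tag{5}
$$

Only finitely many terms of the sum are nonzero.

**Assumption 2 (Stepsize selection).** The endpoints of each edge $e$ share a ladder $(D_{e,\ell},Y_{e,\ell})$ with $D_{e,0}\ge\|b_e\|$.

Every feasible point has $|x|_e\ge\|b_e\|$. The assumption thus asks only that the ladder start at a known lower bound on the primal size, or above it.

Each edge keeps a level $\ell_e$ and an accumulated residual $s_e$. Each of its endpoints $i$ keeps an anchor $c_{e,i}$.

---

**Algorithm 1: TriPD with local restarts (TriPD-LR)**

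Initialize $x_i^0=0$, $\ell_e=0$, $s_e=0$ and $c_{e,i}=0$. In round $k=1,2,\dots$, every agent $i$ performs the following steps, where $e=\{i,j\}$ ranges over its edges.

1. *Multipliers.* Set the trial levels $\ell_{e,i}=\ell_e$ and compute
$$
w_e^k=\kappa_{e,\ell_e}\big(s_e+A_{ij}c_{e,i}+A_{ji}c_{e,j}-b_e\big),
$$
$$
v_i=\beta_ix_i^{k-1}-\nabla f_i(x_i^{k-1})+\sum_{e\ni i}\big(\kappa_{e,\ell_e}c_{e,i}-A_{ij}^\top w_e^k\big).
$$

2. *Proximal step.* Compute
$$
\mu_i=\beta_i+\sum_{e\ni i}\kappa_{e,\ell_{e,i}},\qquad x_i^k=\operatorname{prox}_{g_i/\mu_i}(v_i/\mu_i).
$$
Pick one edge $e\ni i$ with the smallest $D_{e,\ell_{e,i}}$. If $\|x_i^k\|>16D_{e,\ell_{e,i}}$, raise $\ell_{e,i}$ by one and repeat this step with the same $v_i$.

3. *Transmission.* Send $A_{ij}x_i^k$, $\|x_i^k\|$ and $\ell_{e,i}$ to agent $j$.

4. *Edge update.* Replace $s_e$ by $s_e+r_e(x^k)$.
   - If $\max\{|x^k|_e,\|s_e\|\}\le D_{e,\ell_e}$, set $c_{e,i}=x_i^k$.
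   - Otherwise the edge *restarts at level* $L=\max\{\ell_{e,i},\ell_{e,j}\}$: set $s_e=0$, $c_{e,i}=0$ and $\ell_e=L+1$.

---

The two endpoints reach the same decision in Step 4, so one exchange per round suffices. An agent uses one gradient and one proximal evaluation per round. It also uses at most one extra proximal evaluation for each level climbed by one of its edges.

The repetition in Step 2 prevents a single proximal step from jumping far past the current scale.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Step 2 terminates, and on exit $\|x_i^k\|\le16D_{e,\ell_{e,i}}$ for every $e\ni i$. If $\ell_{e,i}>\ell_e$, then also $\|x_i^k\|>4D_{e,\ell_{e,i}}$, and hence $e$ restarts in that round.*

*Proof.* See the Appendix.

Fix $x\in\operatorname{dom}F$ and $w$. To the state of edge $e$ we associate

$$
P_e=\frac{\kappa_{e,\ell_e}}2\Big(\|s_e\|^2+\sum_{i\in e}\|c_{e,i}\|^2\Big)-\kappa_{e,\ell_e}\sum_{i\in e}\langle c_{e,i},x_i\rangle-\langle s_e,w_e\rangle .\tag{6}
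$$

This is the edge's share of the Fejér function of TriPD, with the terms quadratic in $(x,w)$ removed. It vanishes at the zero state for every stepsize, so the stepsize of an erased edge can be changed at no cost. Let $P_e^k$ be its value after round $k$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. In every round,*

$$
\mathcal L(x^k,w)-\mathcal L(x,w^k)\le\sum_i\frac{\beta_i}2\big(\|x_i^{k-1}-x_i\|^2-\|x_i^k-x_i\|^2\big)+\sum_e\big(P_e^{k-1}-P_e^k+E_e^k\big).
$$

*Here $E_e^k=0$ if $e$ does not restart. If it restarts at level $L$, then*

$$
E_e^k=32Y_{e,L}|x|_e+18D_{e,L}\|w_e\|-\tfrac12D_{e,L}Y_{e,L}.
$$

*Proof.* See the Appendix.

The negative term is the energy removed by the restart. It outweighs the other two once both scales are large compared with $(x,w)$, which leads to the main estimate.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $k\ge1$, the averages $\bar x=\frac1k\sum_{t=1}^kx^t$ and $\bar w=\frac1k\sum_{t=1}^kw^t$ of Algorithm 1 satisfy (2), where $\Gamma_e$ is the profile (5) of the ladder of $e$.*

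*Proof.* See the Appendix.

A simpler bound on (5) will be useful. Write $(D_\ell,Y_\ell)=144\,(d_\ell,y_\ell)$. The bracket in (5) then equals $36Y_\ell(R-d_\ell)+36D_\ell(W-y_\ell)$. With $C_0=5184$, it follows that

$$
\Gamma^{\rm lad}(R,W)\le C_0\Big[R\Big(y_0+\sum_{\ell:\,d_\ell<R}y_\ell\Big)+W\Big(d_0+\sum_{\ell:\,y_\ell<W}d_\ell\Big)\Big].\tag{7}
$$

The asymptotic guarantees of TriPD are preserved.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that (1) has a solution, and a feasible point with $x_i\in\operatorname{ri}\operatorname{dom}g_i$ for all $i$. Let $\mathcal R_e$ be the set of levels at which $e$ ever restarts. Then, for every saddle point $(x^\star,w^\star)$,*

$$
\sum_e\sum_{L\in\mathcal R_e}D_{e,L}Y_{e,L}\le2\sum_i\beta_i\|x_i^\star\|^2+2\sum_e\Gamma_e\big(2|x^\star|_e,2\|w_e^\star\|\big).\tag{8}
$$

*Consequently there are finitely many restarts, and $(x^k,w^k)$ converges to a saddle point. The convergence is R-linear if the primal-dual optimality operator is metrically subregular at all its zeros. This holds when all $f_i$ and $g_i$ are piecewise linear-quadratic.*

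*Proof.* See the Appendix.

If $D_{e,\ell}Y_{e,\ell}$ grows geometrically, (8) gives a logarithmic bound on the final level, and so on the number of extra proximal evaluations.

### A. Related Algorithms

Residual balancing [3], [4] and primal-weight updates [5] adjust the primal-dual ratio during a run. Linesearch methods [6], [7] adapt to operator norms and curvature. Online learning has recently been applied to scalings and penalties [8], [9]. Jang, Sun, Yin and Ryu [10] single out the weighting of primal against dual error as the parameter that adaptive methods still leave to the user. We know of no earlier result that identifies the best possible guarantee for this choice.

Resetting and enlarging a scale is an old device. It appears in stochastic approximation with expanding truncations [11]. Our restart is closest to the reward-doubling method of Streeter and McMahan [12] for unconstrained online learning. Here it is applied to two scales at once, separately on each edge, without losing the $O(1/k)$ rate.

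Sherman's area convexity [13], refined in [14], also lets the primal metric depend on the multipliers. It treats box-simplex games by means of a jointly convex regularizer and a global normalization. That geometry corresponds to a long stretch of a ladder on which $D_\ell$ is constant.

## III. Limits of Distributed Algorithms

**Definition 2 ($k$-round algorithm).** A $k$-round algorithm outputs vectors $\bar x_i$ and $\bar w_e$. They may depend on the whole graph, on all constraint matrices, and on a common random seed, with respect to which they are integrable. Apart from this, $\bar x_i$ depends only on the costs of agents within distance $k$ of $i$. Likewise $\bar w_e$ depends only on the costs within distance $k$ of an endpoint of $e$.

The definition places no limit on message length or local computation.

**Definition 3 (Attainable profile).** A profile $\Gamma$ is *attainable* if, for every $k$, some $k$-round algorithm satisfies (2) in expectation, with $\Gamma_e=\Gamma$, on all instances that have

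- maximum degree at most three and $\|A_{ij}\|\le\frac12$;
- $f_i=0$, $b_e=0$ and polyhedral $g_i$;
- a saddle point.

Restricting the instances in this way strengthens the lower bounds. By Theorem 1, the profile of every ladder is attainable.

**Theorem 3.** *Every attainable profile satisfies (4) for all integers $J\ge1$ and all $R,W>0$.*

*Proof.* See the Appendix.

The proof uses graphs of large girth, as in classical locality lower bounds [15], [16]. We construct one infeasible problem and one unbounded problem, each of which looks solvable from every point of the network.

The next theorem shows that (4) is nearly sufficient.

**Theorem 4 (Universality of local restarts).** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be a profile satisfying (4), for example any attainable profile. Let $\varepsilon>0$ satisfy $\varepsilon\ge\Gamma(0,0)$. Then there is a ladder such that, for all $R,W\ge0$,*

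$$
\Gamma^{\rm lad}(R,W)\le C\,M\log\log\frac{16M}{\varepsilon},\qquad M=\varepsilon+\Gamma(R,W).
$$

*Proof.* See the Appendix.

The ladder is read off from the dyadic level sets of the convex envelopes of $\Gamma(\cdot,0)$ and $\Gamma(0,\cdot)$. Attainability concerns only linear programs on graphs of degree three. Through Theorem 1, the resulting ladder applies to every problem satisfying Assumptions 1 and 2.

## IV. The Price of Adaptivity

Choose units in which the relevant sizes are known to satisfy $1\le R\le\rho$ and $1\le W\le\omega$. Following the terminology of Carmon and Hinder [17], define the *price of adaptivity* by

$$
K(\rho,\omega)=\inf_{\Gamma\text{ attainable}}\ \ \sup_{1\le R\le\rho,\ 1\le W\le\omega}\frac{\Gamma(R,W)}{RW}.
$$

The lower bounds of [17], and the online bounds of Cutkosky and Boahen [18], concern an unknown distance together with an unknown bound on stochastic or adversarial gradients. In (1) the data are fixed and all oracles are exact.

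**Theorem 5.** *For all $\rho,\omega\ge1$,*

$$
K(\rho,\omega)\asymp\min\{\rho,\omega\}\Big(1+\Big|\log\frac\rho\omega\Big|\Big),
$$

*and Algorithm 1 attains this order.*

*Proof.* See the Appendix.

For $\rho\le\omega$, the ladder holds the primal scale fixed and doubles the dual scale until it covers the range of $W$. Theorem 1 allows different ladders on different edges. Each edge can therefore use its own ranges and hold fixed whichever scale it knows better.

One might ask whether the obstruction arises only because (2) is required at all points $(x,w)$. Its polynomial part is already present for the objective error.

**Proposition 1.** *Let $k\ge1$ and $R,W>0$. There are two linear programs of the form (1), on a path with $k+1$ edges, such that:*

1. *the first has a saddle point with $|x^\star|_e=R$ for all $e$ and $w^\star=0$;*
2. *the second has a saddle point with $x^\star=0$ and $|w_e^\star|=W$ for all $e$;*
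3. *every $k$-round algorithm has $\mathbb E|F(\bar x)-F(x^\star)|\ge RW/4$ on one of them.*

*Proof.* See the Appendix.

Hence a bound $\mathbb E|F(\bar x)-F(x^\star)|\le\frac1k\sum_e\Gamma(|x^\star|_e,\|w_e^\star\|)$, required only at saddle points, forces

$$
\max\{\Gamma(R,0),\Gamma(0,W)\}\ge RW/8.
$$

Its price is at least $\min\{\rho,\omega\}/8$.

**Remark 1 (Centralized methods).** Proposition 1 also applies to methods that form their iterates from the origin by linear combinations, diagonal scalings, coordinatewise proximal steps, and at most $k$ products with each of the constraint matrix and its transpose. The coefficients may depend on global norms of earlier vectors, as in residual balancing. By the usual chain argument [19], all primal vectors formed vanish at the last agent. On such vectors the two problems give identical answers.

## V. Application: Feasibility in $\ell_p$ Norms

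Consider the feasibility problem in which $f_i=0$ and each $g_i$ is the indicator of a closed convex set. Profile (3) bounds the Euclidean norm of the residuals. Converting that bound to an $\ell_p$ norm loses a factor $|\mathcal E|^{|1/2-1/p|}$. A power-law ladder removes this factor.

**Corollary 1.** *Let $1<p<\infty$, $1/p+1/q=1$ and $\varepsilon>0$. Put $\alpha=3C_0pq$, and take the ladder with $d_\ell=(2^\ell\varepsilon)^{1/p}$ and $y_\ell=(2^\ell\varepsilon)^{1/q}$.*

1. *Its profile is at most $\alpha(R^p/p+W^q/q)+C_0\varepsilon$.*
2. *Consider a feasibility problem satisfying Assumption 1 with $\|b_e\|^p\le\varepsilon$ for all $e$. With this ladder on every edge, Algorithm 1 satisfies, for every feasible $x$,*
$$
\Big(\sum_e\|r_e(\bar x)\|^p\Big)^{1/p}\le\frac\alpha k\Big(\sum_e\big(|x|_e^p+\varepsilon\big)\Big)^{1/p}.
$$
3. *The order $pq$ in the first statement is optimal. If $\alpha'(R^p/p+W^q/q)+c$ is attainable for some constant $c$, then $\alpha'\ge pq/(12\cdot4^5)$.*

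*Proof.* See the Appendix.

For $p\asymp\log|\mathcal E|$, the second statement gives a maximum-norm rate $O(\log|\mathcal E|/k)$. This is the order obtained for box-constrained linear systems in [13], [14].

## VI. Conclusions

For edge-separable $O(1/k)$ gap bounds, the inequalities (4) describe what a distributed algorithm can guarantee, up to an additive constant and a $\log\log$ factor. TriPD with local restarts realizes all these guarantees to that precision. For interval uncertainty and for power laws, it is optimal within absolute constants.

Several questions remain. We do not know whether the $\log\log$ factor in Theorem 4 is needed. We have treated only synchronous rounds and have not accelerated the smooth terms. Our lower bounds concern worst-case $O(1/k)$ estimates, so they leave room for adaptive rules that improve linear rates under error bounds.

## Appendix

### Proof of Lemma 1

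Drop the agent index and let $x(\mu)=\operatorname{prox}_{g/\mu}(v/\mu)$, so that $v-\mu x(\mu)\in\partial g(x(\mu))$.

*Termination.* Fix any $\hat x$ and $\hat v\in\partial g(\hat x)$. Monotonicity of $\partial g$ gives $\mu\|x(\mu)-\hat x\|\le\|v-\hat v-\mu\hat x\|$. Hence

$$
\|x(\mu)\|\le2\|\hat x\|+\|v-\hat v\|/\mu .
$$

Suppose that the loop never stops. It always raises an edge with the smallest $D$, and every ladder is unbounded, so all trial levels tend to infinity. For the scales $(D,Y)$ of the selected edge we have $\mu\ge Y/D$. Therefore

$$
\frac{\|x(\mu)\|}{D}\le\frac{2\|\hat x\|}{D}+\frac{\|v-\hat v\|}{Y}\to0,
$$

which contradicts $\|x(\mu)\|>16D$. The upper bound in the lemma is the exit condition.

*Lower bound.* Put $X=\|x(\mu)\|$ and $X'=\|x(\mu')\|$. Monotonicity gives

$$
\langle\mu x(\mu)-\mu'x(\mu'),\,x(\mu)-x(\mu')\rangle\le0.
$$

By the Cauchy–Schwarz inequality, $(X-X')(\mu X-\mu'X')\le0$. Thus $X'\ge X\min\{1,\mu/\mu'\}$. One raise at most doubles $\mu$, so it at most halves the norm of the trial point.

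Let $\underline D$ be the smallest scale just before the last raise. The final point then has norm greater than $8\underline D$. The smallest scale never decreases during the loop. Every raised edge was therefore last raised from a scale at most $\underline D$, and it ends with $D_{e,\ell_{e,i}}\le2\underline D$. This proves the claim. ∎

### Proof of Lemma 2

Let $\kappa_e=\kappa_{e,\ell_e}$, $c_{e,i}$ and $s_e$ denote the values at the start of the round. Let $\tilde\kappa_{e,i}=\kappa_{e,\ell_{e,i}}$ be the accepted trial stepsize.

Convexity, the descent lemma and the inclusion $v_i-\mu_ix_i^k\in\partial g_i(x_i^k)$ give

$$
(f_i+g_i)(x_i^k)-(f_i+g_i)(x_i)\le\big\langle\nabla f_i(x_i^{k-1})+v_i-\mu_ix_i^k,\,x_i^k-x_i\big\rangle+\tfrac{\beta_i}2\|x_i^k-x_i^{k-1}\|^2 .
$$

Substitute $v_i$ and $\mu_i$ and sum over the agents. The terms containing $\beta_i$ form the telescoping expression in the lemma. The remaining bound on $\mathcal L(x^k,w)-\mathcal L(x,w^k)$ is $\sum_eG_e$, where

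$$
G_e=\sum_{i\in e}\langle\kappa_ec_{e,i}-\tilde\kappa_{e,i}x_i^k,\,x_i^k-x_i\rangle+\langle w_e-w_e^k,\,r_e(x^k)\rangle .
$$

Fix $e=\{i,j\}$ and drop its index. Let $\ell$ be its level at the start of the round, and put

$$
r^+=r_e(x^k),\qquad r^c=A_{ij}c_i+A_{ji}c_j-b,\qquad s^+=s+r^+,\qquad X_i=\|x_i^k\|.
$$

From (6),

$$
G-P^{k-1}=\sum_{i\in e}\tilde\kappa_i\langle x_i^k,x_i\rangle+\langle s^+,w\rangle+Z,\tag{9}
$$

where

$$
Z=\sum_{i\in e}\Big(\kappa\langle c_i,x_i^k\rangle-\tilde\kappa_iX_i^2-\tfrac\kappa2\|c_i\|^2\Big)-\langle w^k,r^+\rangle-\tfrac\kappa2\|s\|^2 .
$$

Step 4 and Assumption 2 maintain the invariant

$$
\|c_i\|,\ \|c_j\|,\ \|s\|,\ \|b\|\le D_\ell .\tag{10}
$$

*Case 1: neither trial level was raised.* Here $\tilde\kappa_i=\tilde\kappa_j=\kappa$ and $w^k=\kappa(s+r^c)$. Completing squares yields

$$
Z=-\frac\kappa2\Big(X_i^2+X_j^2+\|s^+\|^2+\|r^c\|^2+\sum_{i\in e}\|x_i^k-c_i\|^2-\|r^+-r^c\|^2\Big).
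$$

Assumption 1 gives $\|r^+-r^c\|^2\le\frac12\sum_{i\in e}\|x_i^k-c_i\|^2$. Hence

$$
Z\le-\tfrac\kappa2\big(X_i^2+X_j^2+\|s^+\|^2\big).
$$

If there is no restart, (9) becomes $G\le P^{k-1}-P^k$, as required. If there is a restart, then $L=\ell$ and one of the three norms exceeds $D_L$. Thus $Z\le-\frac12D_LY_L$.

*Case 2: some trial level was raised.* By Lemma 1 the edge restarts. From (10),

$$
\kappa\|c_i\|\le Y_\ell,\qquad\|w^k\|\le3Y_\ell,\qquad\|r^+\|\le\tfrac12(X_i+X_j)+D_\ell .
$$

Therefore

$$
Z\le3D_\ell Y_\ell+\sum_{i\in e}\big(\tfrac52Y_\ell X_i-\tilde\kappa_iX_i^2\big).
$$

An endpoint that was not raised contributes at most $\frac{25}{16}D_\ell Y_\ell$ to the sum. An endpoint raised to level $\ell'$ has $X_i>4D_{\ell'}$ by Lemma 1, and so $\tilde\kappa_iX_i>4Y_{\ell'}$. It contributes at most $-\frac32Y_{\ell'}X_i\le-6D_{\ell'}Y_{\ell'}$. One endpoint was raised to level $L$, which gives

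$$
Z\le5D_\ell Y_\ell-6D_LY_L\le-D_LY_L.
$$

*Conclusion for a restart.* In both cases $Z\le-\frac12D_LY_L$ and $P^k=0$. Lemma 1 and (10) give $\tilde\kappa_iX_i\le16Y_L$ for both endpoints, and $\|s^+\|\le18D_L$. Inserting these bounds in (9) yields $G\le P^{k-1}-P^k+E^k$. ∎

### Proof of Theorem 1

Fix an edge and write $R=|x|_e$ and $W=\|w_e\|$. We have $P_e^0=0$. If the edge has level $\ell$ after round $k$, then (10) gives $-P_e^k\le2Y_\ell R+D_\ell W$.

If the edge has never restarted, this bound is $2Y_0R+D_0W$. Otherwise $\ell=L+1$, where $L$ is the level of its last restart, and the bound is at most $4Y_LR+2D_LW$. We add this amount to the term $E_e$ of that restart.

Let $\mathcal R_e^k$ be the set of restart levels of $e$ up to round $k$. Successive restarts occur at strictly increasing levels. Summing Lemma 2 over the rounds, with edge indices suppressed inside the braces, gives

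$$
\begin{aligned}
\sum_{t=1}^k\big(\mathcal L(x^t,w)-\mathcal L(x,w^t)\big)\le{}&\sum_i\frac{\beta_i}2\|x_i\|^2\\
&+\sum_e\Big\{2Y_0R+D_0W+\sum_{L\in\mathcal R_e^k}\big(36(Y_LR+D_LW)-\tfrac12D_LY_L\big)\Big\}.
\end{aligned}\tag{11}
$$

Each expression in braces is at most $\Gamma_e(R,W)$. Since $\mathcal L$ is convex in its first argument and affine in its second, (2) follows. ∎

### Proof of Theorem 2

The hypotheses ensure that saddle points exist [1, §II]. At a saddle point the left side of (11) is nonnegative. Move $\frac14\sum_e\sum_LD_{e,L}Y_{e,L}$ to the left. What remains in each pair of braces is at most $\frac12\Gamma_e(2R,2W)$. This proves (8). Every restart of $e$ contributes at least $D_{e,0}Y_{e,0}$ to its left side, so there are finitely many restarts.

By Lemma 1, no trial level is raised after the last restart. One round later every anchor equals the current iterate. Let $A$ be the stacked constraint matrix, and put $\Sigma=\operatorname{blkdiag}(\kappa_eI)$ and $u=\Sigma s$. From then on the method reads

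$$
\begin{aligned}
w^k&=u^{k-1}+\Sigma(Ax^{k-1}-b),\\
x_i^k&=\operatorname{prox}_{g_i/\mu_i}\big(x_i^{k-1}-\mu_i^{-1}(\nabla f_i(x_i^{k-1})+(A^\top w^k)_i)\big),\\
u^k&=w^k+\Sigma A(x^k-x^{k-1}).
\end{aligned}
$$

This is TriPD [1, Alg. 1] with $h$ the indicator of $\{b\}$.

Put $\nu_i=\sum_{e\ni i}\kappa_e>0$. The gradient of the smooth part is $1$-Lipschitz in the metric $Q=\operatorname{blkdiag}((\beta_i+\frac12\nu_i)I)$, and $A^\top\Sigma A\preceq\operatorname{blkdiag}(\frac12\nu_iI)$. Hence

$$
\operatorname{blkdiag}(\mu_iI)-\tfrac12Q-A^\top\Sigma A\succ0 .
$$

Under this condition, [1, §II] shows that $(x^k,u^k)$ converges to a saddle point from any initial point. By [1, §IV], the convergence is R-linear under metric subregularity at all solutions, and piecewise linear-quadratic data have that property. The first line of the recursion transfers both conclusions to $w^k$. ∎

### Proof of Theorem 3

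**The graph.** By a theorem of Erdős and Sachs [20], for every integer $\gamma\ge3$ there is a cubic graph of girth at least $\gamma$ with at most $2^{\gamma+1}$ vertices. Take a connected such graph $H$ with $\gamma=2J+3$. It has $n$ vertices and $N=3n/2\le4^{J+3}$ edges.

Replace each edge of $H$ by a path of $t\ge2$ edges, called a *wire*, and put $k=Jt$. Let $\chi_i=1$ for the original vertices and $\chi_i=0$ for the others.

Fix a wire $\pi$. The *depth* of an original vertex is its distance in $H$ from the nearer end of $\pi$. Call the original vertices of depth greater than $J$ *far*. By the girth condition, a vertex of depth $d\le J$ has exactly two neighbors of depth $d+1$. Its third wire leads to depth $d-1$, or is $\pi$ when $d=0$.

For each $d\le J$, send a flow $1-2^{-d-1}$ along every wire from depth $d$ to depth $d+1$. Send no flow elsewhere. The resulting flow $\theta_{ij}=-\theta_{ji}$ satisfies

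$$
|\theta_{ij}|\le1,\qquad\theta=0\text{ on }\pi,\qquad\sum_j\theta_{ij}=\chi_i\ \text{ for every agent }i\text{ that is not far}.\tag{12}
$$

In each construction below we fix base costs. The instance $I_\pi$ is obtained by changing the costs of the far agents only. These agents are at distance at least $(J+1)t>k+1$ from $\pi$. For a given seed, the outputs in $I_\pi$ at the agents of $\pi$, and at the edges meeting $\pi$, are therefore determined by the base costs. Call these outputs $\hat x_i$ and $\hat w_e$. They are defined for every agent and every edge, and they do not depend on $\pi$.

**First inequality.** Agent $i$ has one scalar variable $x_{ij}$ for each neighbor $j$, and $r_e(x)=\frac12(x_{ij}+x_{ji})$. The base cost is the indicator of $\{\sum_jx_{ij}=\frac R2\chi_i\}$. In $I_\pi$ the far agents have zero cost.

By (12), the point $x=\frac R2\theta$ is feasible for $I_\pi$, and $\|x_i\|\le R$ for all $i$. The pair $(x,0)$ is a saddle point.

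The expected gap is finite, so $\sum_j\hat x_{ij}=\frac R2\chi_i$ almost surely for every $i$. Hence $\sum_er_e(\hat x)=nR/4$. Since there are $3n/2$ wires, some wire $\pi$ satisfies

$$
\mathbb E\sum_{e\in\pi}r_e(\hat x)\ge R/6.
$$

In $I_\pi$, apply (2) with the above $x$, with $w_e=W$ on $\pi$, and with $w_e=0$ elsewhere. All but the two end edges of $\pi$ have $|x|_e=0$. Thus

$$
\frac{RW}6\le\frac1{Jt}\big[Nt\,\Gamma(R,0)+t\,\Gamma(0,W)+2\,\Gamma(R,W)\big].
$$

Letting $t\to\infty$ gives the first inequality in (4).

**Second inequality.** Now each $x_i$ is a scalar. Orient the edges, and let $r_e(x)=\frac12(x_i-x_j)$ for $e=(i,j)$. The base cost is $-\frac W2\chi_ix_i$. In $I_\pi$ the cost of each far agent is the indicator of $\{0\}$.

Put $w_e=W\theta_{ij}$. By (12), $\mathcal L(\cdot,w)$ vanishes on $\operatorname{dom}F$, so $(0,w)$ is a saddle point of $I_\pi$.

Let $x^\pi$ equal $R$ at the interior agents of $\pi$, $R/3$ at its two ends, and zero elsewhere. In $I_\pi$, almost surely,

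$$
\mathcal L(\bar x,w)-\mathcal L(x^\pi,\bar w)=\frac{RW}3-\sum_e\hat w_e\,r_e(x^\pi).
$$

The vector $\sum_\pi x^\pi$ is constant, so its residuals vanish. For some wire $\pi$, the last sum therefore has nonpositive expectation. Only the four edges adjacent to $\pi$ can have both $|x^\pi|_e\neq0$ and $w_e\ne0$. Hence

$$
\frac{RW}3\le\frac1{Jt}\big[t\,\Gamma(R,0)+Nt\,\Gamma(0,W)+4\,\Gamma(R,W)\big].
$$

Letting $t\to\infty$ gives the second inequality. ∎

### Proof of Theorem 4

Let $\varphi$ be the supremum of the nondecreasing affine minorants of $\Gamma(\cdot,0)$ on $[0,\infty)$. Define $\psi$ from $\Gamma(0,\cdot)$ in the same way. Both functions are finite, nonnegative, convex, nondecreasing and continuous.

For fixed $J$ and $W$, each inequality in (4) exhibits an increasing affine minorant of $\Gamma(\cdot,0)$. So (4) remains true with $\varphi(R)$ in place of $\Gamma(R,0)$. Repeating the argument in the other variable, we may also replace $\Gamma(0,W)$ by $\psi(W)$. In particular, $\varphi$ and $\psi$ are unbounded.

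Define $d_\ell,y_\ell>0$ by

$$
\varphi(d_\ell)=\varphi(0)+2^\ell\varepsilon,\qquad\psi(y_\ell)=\psi(0)+2^\ell\varepsilon .
$$

Both sequences increase to infinity. Convexity gives $d_{\ell+1}\le2d_\ell$ and $y_{\ell+1}\le2y_\ell$. Thus $144(d_\ell,y_\ell)$ is a ladder. Since $\varphi(0),\psi(0)\le\varepsilon$, we also have $\varphi(d_\ell),\psi(y_\ell)\le2^{\ell+1}\varepsilon$.

For $\ell\le L$, take $J=1+\lfloor(L-\ell)/2\rfloor$. Then $J\ge(L-\ell+1)/2$ and $4^{J+3}\le2^{L-\ell+8}$. The first inequality in (4), applied to $\varphi,\psi$ at $(d_\ell,y_L)$, gives

$$
d_\ell\,y_L\le\frac{C_1\,2^L\varepsilon}{L-\ell+1},\qquad C_1=6168 .
$$

Given $W$, let $L$ be the largest index with $y_L<W$, or $L=0$ if there is none. In both cases $W\le2y_L$ and $2^L\varepsilon\le M$. Therefore

$$
W\Big(d_0+\sum_{\ell:\,y_\ell<W}d_\ell\Big)\le4y_L\sum_{\ell=0}^Ld_\ell\le4C_1M\big(1+\log(L+1)\big),
$$

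where $L\le\log_2(M/\varepsilon)$. The second inequality in (4) bounds the other term of (7) in the same way. The theorem follows. ∎

### Proof of Theorem 5

Both (4) and (7) are symmetric in the two scales, so assume that $\rho\le\omega$.

*Upper bound.* Put $L_0=\lceil\log_2(\omega/\rho)\rceil$, and take

$$
d_\ell=\rho\max\{1,2^{\ell-L_0}\},\qquad y_\ell=\rho\,2^\ell .
$$

Let $1\le R\le\rho$ and $1\le W\le\omega$. No index has $d_\ell<R$, and $y_\ell<W$ implies $\ell<L_0$. By (7),

$$
\Gamma^{\rm lad}(R,W)\le C_0\rho\big(R+(1+L_0)W\big)\le C_0\rho\,(2+L_0)\,RW .
$$

*Lower bound.* Suppose that an attainable profile satisfies $\Gamma(R,W)\le K'RW$ on the rectangle. By monotonicity, $\Gamma(\rho,0)\le K'\rho$ and $\Gamma(0,\omega)\le K'\omega$.

Take $J=1+\lfloor\log_4(\omega/\rho)\rfloor$, so that $4^{J+3}\rho\le256\,\omega$. The first inequality in (4), at $(\rho,\omega)$, gives $257K'\omega\ge J\rho\omega/6$. Hence $K'\ge J\rho/1542$, and $J\asymp1+\log(\omega/\rho)$. ∎

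### Proof of Proposition 1

Take agents $0,\dots,k+1$ with scalar variables and constraints $\frac12(x_i-x_{i+1})=0$. Let $g_0(x_0)=-\frac W2x_0$ on $[0,R]$ and $g_0=+\infty$ elsewhere. Let the agents $1,\dots,k$ have zero cost.

In the first problem $g_{k+1}=0$. Then $x^\star\equiv R$, $w^\star=0$ is a saddle point, and the optimal value is $-RW/2$.

In the second problem $g_{k+1}$ is the indicator of $\{0\}$. Then $x^\star=0$, $w^\star\equiv W$ is a saddle point, and the optimal value is $0$.

Agent $0$ is at distance $k+1$ from the only cost that differs, so $\bar x_0$ is the same in both problems. Whenever $F(\bar x)$ is finite, it equals $g_0(\bar x_0)$. The two expected errors therefore add up to at least $RW/2$. ∎

### Proof of Corollary 1

*Statement 1.* Since $y_\ell=d_\ell^{\,p-1}$ and $1-2^{-1/q}\ge1/(2q)$, a geometric sum gives

$$
\sum_{d_\ell<R}y_\ell\le2qR^{p-1}.
$$

Similarly $\sum_{y_\ell<W}d_\ell\le2pW^{q-1}$. Young's inequality gives $Ry_0+Wd_0\le R^p/p+W^q/q+\varepsilon$. Inserting these three bounds in (7) proves the statement.

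*Statement 2.* Apply (2) with $w_e$ aligned with $r_e(\bar x)$ and $\|w_e\|=(k\|r_e(\bar x)\|/\alpha)^{p-1}$. This yields

$$
\frac\alpha p\sum_e\Big(\frac{k\|r_e(\bar x)\|}\alpha\Big)^p\le\sum_e\Big(\frac\alpha p|x|_e^p+C_0\varepsilon\Big).
$$

The claim follows because $C_0\le\alpha/p$.

*Statement 3.* In the first inequality of (4), take $J=\lceil p\rceil$ and $W^q=4^{J+3}R^p$. Dividing by $W^q$ and letting $R\to\infty$ gives

$$
\alpha'\ge\tfrac16J\,4^{-(J+3)/p}\ge\frac p{6\cdot4^5}.
$$

The second inequality gives the same bound with $q$ in place of $p$. Finally, $pq=p+q\le2\max\{p,q\}$. ∎
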